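# The Similarity Phase Transition of Random k-SAT Conditioned on Many Solutions, for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Li found a jump in the similarity degree that dominates the expected number of pairs of solutions of random $k$-SAT. We exhibit a model in which the solutions of actual formulas make such a jump, and we determine its cost. Fix $0<\theta<1$, let $k$ be large, and let $r_\theta$ be the ratio of clauses to variables at which the expected number of solutions is $2^{\theta n}$. For ratios $r_\theta\le r=O(2^k)$, condition the formula on having at least $2^{\theta n}$ solutions. We prove that the similarity degree of almost all pairs of solutions jumps from $1/2+o_k(1)$ to $1-\theta/2+o_k(1)$ within a window of width $O(k^2)$, located at
$$r=r_\theta+2^{\theta k+\sqrt{\theta(1-\theta)k\ln k}+o(\sqrt k)}.$$
In the same range we estimate the upper tail of the number of solutions, and the probability that the solutions are both this numerous and similar.

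---

The similarity degree of two truth assignments is the fraction of variables on which they agree. Xu and Li [1, 2] proved that, for $k\ge5$, the similarity degree maximizing the expected number of pairs of solutions is a discontinuous function of the ratio $r$ of clauses to variables. They interpreted this as a sudden change in the structure of solutions. Part of their motivation was the experimental finding that formulas with the same number of solutions behave differently at different ratios.

An expectation may be carried by rare formulas, so one should ask which formulas really have similar solutions. For large $k$, He, Li and Yang [3] proved that in a typical formula almost all pairs of solutions have similarity degree close to $1/2$, up to the condensation threshold $2^k\ln2-\frac32\ln2+o_k(1)$. Feige, Flaxman and Vilenchik [4] conditioned on satisfiability. They proved that all solutions are then typically within distance $50k2^{-k}n$ of each other, if $k\ge20$ and $r\ge(1+0.99^k)2^k\ln2$. Concentration of the number of solutions is studied in [5], and the non-rigorous cavity method has been applied to large deviations in [7, 8]. We know of no rigorous description of formulas conditioned on having exponentially more solutions than expected.

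In this paper the number of solutions is held at about $2^{\theta n}$ while $r$ grows, for large $k$ and $r_\theta\le r=O(2^k)$. A formula can keep its solutions in two ways.

- It can bias all variables slightly. The exponent of the probability then grows linearly in $r-r_\theta$.
- It can nearly freeze $(1-\theta)n$ variables and avoid the clauses that most restrict the others. The exponent is then $2^{\theta k+\sqrt{\theta(1-\theta)k\ln k}+o(\sqrt k)}$.

We prove that no mechanism is substantially cheaper (Theorem 1), and that the similarity degree jumps where the two costs cross (Theorem 2). The second cost is also the price of having $2^{\theta n}$ solutions that are even slightly similar (Theorem 3).

Several ingredients come from earlier work. Function (1) below is a simplified form of the replica functional of Monasson and Zecchina [6]. High moments are used to identify localized causes of upper tails in [9]. Lemma 5 adapts the pinning argument of [10, 11]. The variance inequality in Lemma 2 is the known fact that the erasure channel has the least dispersion among binary symmetric-output channels of given capacity; see [12]. We prove the forms that we need.

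## 1 Definitions and lemmas

**Definition 1** *Random formulas and similarity degree*

The formula $\phi$ on $n$ variables has $m=\lfloor rn\rfloor$ independent clauses. Each is uniform among the $M$ ordered $k$-tuples of literals on distinct variables. Let $\mathcal S$ be the set of solutions and $Z=|\mathcal S|$. As in [1], $A_s^{Sat}$ is the set of ordered pairs of solutions that agree on exactly $sn$ variables.

Fix $0<\theta<1$ and $B\ge1$, and put
$$\gamma=\theta\ln2,\qquad \lambda=-\ln(1-2^{-k}),\qquad r_\theta=\frac{\ln2-\gamma}{\lambda},\qquad N=2^{\theta k+\sqrt{\theta(1-\theta)k\ln k}}.$$
Throughout, $r_\theta\le r\le B2^k$ and $\rho=2^{-k}r$. Thus $\ln2-\gamma-O(2^{-k})\le\rho\le B$.

We take $k$ sufficiently large, and then $n$ sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They and the positive constants $c,C$ depend only on $\theta$ and $B$, uniformly for $\theta$ in compact subsets of $(0,1)$. A term that vanishes as $n\to\infty$ is written $o_n(1)$. We write $\operatorname{Ent}$ for Shannon entropy, $I$ for mutual information, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

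**Definition 2** *Profiles and their cost*

A *profile* is a finitely supported probability law $\pi$ on $[0,1]$ that is invariant under $p\mapsto1-p$. For independent $p,p_1,\dots,p_k$ with law $\pi$, put
$$H=Eh(p),\qquad D=\ln2-H,\qquad q=E(2p-1)^2,\qquad V=p_1\cdots p_k.$$
The power series of $h$ at $1/2$ gives $q/2\le D\le q\ln2$. With $T=8^k$, define
$$g(t)=t(\gamma-H)-r\ln E(1-V)^t,\qquad J(\pi,r)=\max_{1\le t\le T}g(t).\tag{1}$$
Let $t^*$ be the largest maximum point.

A profile is *flat* if $q\le k^{-2}$. Let $J_0(r)$ and $J_1(r)$ be the infima of $J(\pi,r)$ over flat and non-flat profiles respectively, and let $J_*=\min(J_0,J_1)$. Finally, $\pi_y$ denotes the profile with mass $y$ at $1/2$ and mass $(1-y)/2$ at each of $0$ and $1$.

The function $g$ is concave. Since $EV=2^{-k}$, Jensen's inequality gives
$$E(1-V)^t\ge e^{-\lambda t},\qquad g(t)\le tg(1),\qquad g(1)=D+(r-r_\theta)\lambda\ge0.\tag{2}$$

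For a law $\nu$ of $(p_1,\dots,p_k)$, let $K(\nu)$ be its relative entropy with respect to $\pi^k$, and let $\Sigma(\nu)=H+rE_\nu\ln(1-V)$. Let $\nu_t$ have density proportional to $(1-V)^t$.

**Property 1** *If $\Sigma(\nu)\ge\gamma$, then $J(\pi,r)\le rK(\nu)$. Moreover,*
$$g'(t)=\gamma-\Sigma(\nu_t),\qquad rK(\nu_t)=g(t)-tg'(t).\tag{3}$$

**Proof.** Jensen's inequality gives $\ln E(1-V)^t\ge tE_\nu\ln(1-V)-K(\nu)$, so $g(t)\le t(\gamma-\Sigma(\nu))+rK(\nu)$. Equality holds for $\nu=\nu_t$. Differentiating (1) gives the formula for $g'$. ∎

**Lemma 1** *Let $x=r-r_\theta$ and $q_0=2^{(1-\theta)/2}-1$.*

*a) If $k^{-2}<q\le q_0$, then $J(\pi,r)\ge ck^{-3}2^{(1+\theta)k/2}$.*

*b) Every flat profile has $t^*\ge c2^k/k$. Also $J_0(r_\theta)=0$, and $J_0(r')-J_0(r)\ge c(r'-r)/k$ for $r'\ge r$.*

*c) If $x\le2^{(1+\theta)k/2}$, then*
$$J_0(r)=(1+o(1))\frac{x}{(1-\theta)k\ln2}+O(1).$$

**Proof.** Put $W=2^kV$ and $\tau=t/(2^k-1)$. Then $EW=1$ and $\operatorname{Var}W=(1+q)^k-1\le kq(1+q)^k$. Also
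$$(1-V)^t=e^{-\lambda t}\Big(1-\frac{W-1}{2^k-1}\Big)^t\le e^{-\lambda t}e^{-\tau(W-1)}.$$
Using $e^u\le1+u+e^\tau u^2/2$ for $u\le\tau$, and $q/2\le D$, we obtain
$$g(t)\ge t\Big[x\lambda+D\big(1-\rho k\tau e^{\tau+\lambda}(1+q)^k\big)\Big].\tag{4}$$
If $q\le q_0$, the choice $\tau=1/(4\rho k(1+q)^k)$ has $1\le t\le T$ and gives $g(t)\ge tg(1)/2$. Hence
$$J(\pi,r)\ge\frac ck\Big(\frac2{1+q}\Big)^kg(1).\tag{5}$$
Since $g(1)\ge q/2$, this proves a).

For a flat profile, (2) and (5) give $t^*\ge c2^k/k$ when $g(1)>0$. When $g(1)=0$, the function $g$ vanishes identically and $t^*=T$. In either case
$$-\ln E(1-V)^{t^*}=\frac{J(\pi,r)+t^*(H-\gamma)}r\ge\frac ck.$$
Using the same $t^*$ at $r'$ gives $J(\pi,r')\ge J(\pi,r)+c(r'-r)/k$. The point mass at $1/2$ shows that $J_0(r_\theta)=0$. This proves b).

In the range of c) we have $\rho=(1-\theta)\ln2+o(1)$. For a flat profile, take $\tau=(1-k^{-1/2})/(\rho k)$ in (4). The coefficient of $D$ is positive, so $J(\pi,r)\ge(1-o(1))x/(\rho k)$.

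For the upper bound, put
$$a=\sqrt{2\lambda(x+k)},\qquad b=\frac{(1+1/k)a}{\rho k}.$$
Both are exponentially small in $k$. Let $\pi$ be the flat profile uniform on $(1\pm a)/2$. Under $\nu$, let the $p_j$ be independent and equal to $(1-a)/2$ with probability $(1+b)/2$. Then $V\le2^{1-k}$ and $E_\nu V=2^{-k}(1-ab)^k$, so
$$\Sigma(\nu)\ge\ln2-a^2/2-\rho+\rho kab-O(a^4+2^{-k}).$$
Since $\rho\le r\lambda=\ln2-\gamma+a^2/2-k\lambda$, we get
$$\Sigma(\nu)-\gamma\ge a^2/k+k\lambda-O(a^4+2^{-k})>0.$$
Property 1 now gives $J_0(r)\le(1+o(1))rkb^2/2=(1+o(1))(x+k)/(\rho k)$. ∎

**Lemma 2** *We have $J_1(r)=Ne^{o(\sqrt k)}$. If $\pi$ is not flat and $J=J(\pi,r)\le Ne^{\sqrt k}$, then:*

*a) $\pi$ is within Lévy distance $o(1)$ of $\pi_\theta$, and in particular $q=1-\theta+o(1)$;*

*b) $cJ\le t^*\le2^{\theta k+o(k)}$.*

**Proof.** Let $\hat P$ be the law with density $2^kV$ with respect to $\pi^k$. Under $\hat P$ the $p_j$ are independent with law $2p\,\pi(dp)$. Put $\omega=(\ln k)^{-1/4}$.

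*Step 1: the upper bound on $J_1$.* Take the non-flat profile $\pi_y$, where
$$y=\theta+\omega/\sqrt k,\qquad z=\sqrt{\ln k}+\omega,\qquad j=ky+z\sqrt{ky(1-y)}.$$
Let $\nu$ be $\pi_y^k$ conditioned on $V<2^{-j}$. Markov's inequality gives $P(V\ge2^{-j})\le2^{j-k}=o(1)$, so $K(\nu)\le2^{j-k+1}$.

Under $\hat P$, the variable $-\log_2V$ is binomial with parameters $k,y$. By Bernstein's inequality it exceeds $j$ with probability at most $\exp(-z^2/2+O(z^3/\sqrt k))=o(\omega/\sqrt k)$. Therefore
$$-rE_\nu\ln(1-V)\le4rE[V;V<2^{-j}]=o(\omega/\sqrt k).$$
As $H-\gamma=\omega\ln2/\sqrt k$, Property 1 applies and gives $J_1\le2B2^j=Ne^{o(\sqrt k)}$.

*Step 2: a variance inequality.* From now on, $\pi$ is not flat and $J\le Ne^{\sqrt k}$. Lemma 1a) gives $q>q_0$, so $D\ge q_0/2$. Also $J\ge T(\gamma-H)$, so $H\ge\gamma-4^{-k}$.

Under $\hat P$, the variable $Y=-\ln V$ is a sum of $k$ independent identically distributed terms. By the symmetry of $\pi$, each term has mean $H$ and variance
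$$v=H(\ln2-H)+E\psi(p),\qquad \psi(p)=p\ln p\,\ln(2p)+(1-p)\ln(1-p)\ln(2-2p).$$
The function $\psi$ is continuous, vanishes at $0,1/2,1$, and is positive elsewhere. Indeed, for $0<p<1/2$,
$$\frac1{2p}>2-2p>1,\qquad p\ln\frac1p\ge(1-p)\ln\frac1{1-p}.$$
The second inequality holds because the difference of its sides is concave on $[0,1/2]$ and vanishes at both ends.

Thus $c\le v\le C$. Third moments are bounded, since $2p|\ln p|^3$ is bounded. By the Berry–Esseen theorem, the standardized sum of any $\ell$ of the terms has a distribution function within $O(\ell^{-1/2})$ of the normal one.

*Step 3: the lower bound and a).* If $tV\le1/k$, then $1-(1-V)^t\ge(1-1/k)tV$. Hence
$$-\ln E(1-V)^t\ge(1-1/k)\,t2^{-k}\hat P\big(Y\ge\ln(kt)\big).$$
For $|z|\le\sqrt{\ln k}$, the number $t=k^{-1}\exp(kH+z\sqrt{kv})$ lies in $[1,T]$. Writing $\Psi$ for the standard normal upper tail, we obtain
$$J\ge k^{-1}e^{kH+z\sqrt{kv}}\big[\gamma-H+\rho\Psi(z)-C/\sqrt k\big].\tag{6}$$

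We use (6) twice. Since $\gamma-H+\rho\ge q_0/2-o(1)$, a sufficiently negative constant $z$ makes the bracket at least $q_0/4$. Comparison with $J\le Ne^{\sqrt k}$ gives
$$-4^{-k}\le H-\gamma\le C\sqrt{(\ln k)/k}.\tag{7}$$
Next take $z=\sqrt{\ln k}-\omega$. Then $\Psi(z)\ge c(k\ln k)^{-1/2}\exp((\ln k)^{1/4})$, so by (7) the bracket is at least $k^{-1/2}$. Using (7) also in the formula for $v$, we get
$$\ln J\ge k\gamma+\sqrt{\big(\gamma(\ln2-\gamma)+E\psi(p)\big)k\ln k}-o(\sqrt k).$$
Now $\ln N=k\gamma+\sqrt{\gamma(\ln2-\gamma)k\ln k}$. Hence $J\ge Ne^{-o(\sqrt k)}$, which completes the estimate of $J_1$.

The same inequality gives $E\psi(p)=O(1/\sqrt{\ln k})$. So all but $o(1)$ of the mass of $\pi$ is within $o(1)$ of $\{0,1/2,1\}$. By (7), the mass near $1/2$ is $\theta+o(1)$. This proves a).

*Step 4: proof of b).* The lower bound follows from (2) and $g(1)\le C$.

For the upper bound, divide the terms of $Y$ into $\ell=\lfloor\sqrt k\rfloor$ blocks, with sizes between $\ell$ and $\ell+2$. By the Berry–Esseen theorem, each block sum exceeds its mean by an amount in $[\sqrt\ell,2\sqrt\ell]$ with probability at least $c$. With $u=\ell^{3/2}$, it follows that
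$$\hat P(u\le Y-kH\le2u)\ge e^{-C\sqrt k}.$$
Put $t_1=2e^{kH+2u}=2^{\theta k+o(k)}$. Changing measure back to $\pi^k$ gives
$$P(t_1V\ge2)\ge2^{-k}e^{kH+u-C\sqrt k}.$$
By (2), $E(1-V)^{t_1}\ge1/2$. So on the event $t_1V\ge2$, the density $f$ of $\nu_{t_1}$ is at most $2e^{-2}$. Therefore
$$K(\nu_{t_1})=E[f\ln f-f+1]\ge cP(t_1V\ge2).$$
By (3) and concavity, $K(\nu_t)$ is nondecreasing in $t$. If $t^*\ge t_1$, then $g'(t^*)\ge0$, and so
$$J\ge rK(\nu_{t^*})\ge ce^{kH+u-C\sqrt k}>Ne^{\sqrt k},$$
because $u\sim k^{3/4}$. This contradiction proves b). ∎

**Lemma 3** *There is a unique $r_{cr}$ with $J_0(r_{cr})=J_1(r_{cr})$, and $r_{cr}=r_\theta+Ne^{o(\sqrt k)}$. For some constant $C_0$, we have $J_1\ge J_0+6k$ when $r\le r_{cr}-C_0k^2$, and $J_0\ge J_1+6k$ when $r\ge r_{cr}+C_0k^2$.*

**Proof.** By (2), each $J(\pi,\cdot)$ is nondecreasing and $\lambda T$-Lipschitz. The same then holds for $J_0$ and $J_1$.

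Let $r<r'\le r+1/(\lambda T)$, and let $\pi$ be non-flat with $J(\pi,r)\le J_1(r)+1$. Then Lemma 2b) applies at $r'$. With $t^*$ taken at $r'$,
$$J(\pi,r')-J(\pi,r)\le\lambda t^*(r'-r)\le2^{-ck}(r'-r).$$
Hence $J_1$ is $2^{-ck}$-Lipschitz. By Lemma 1b), $J_0-J_1$ increases at a rate of at least $c/k$. It is negative at $r_\theta$ and positive at $r_\theta+2^{(1+\theta)k/2}$. Lemmas 1c) and 2 locate its zero. ∎

We now connect these costs with formulas, beginning with a construction.

**Lemma 4** $P(Z\ge2^{\theta n})\ge e^{-n(J_*+3)}$.

**Proof.** Choose $\pi$ with $J=J(\pi,r)\le J_*+1\le2^k$, and let $\nu=\nu_{t^*}$. We claim that
$$\Sigma(\nu)\ge\gamma-4^{-k},\qquad rK(\nu)\le J+1.\tag{8}$$
This follows from (3) in each of three cases. If $1<t^*<T$, then $g'(t^*)=0$. If $t^*=1$, then $-\ln2\le g'(1)\le0$. If $t^*=T$, then $0\le g'(T)\le J/T$, because $K(\nu)\ge0$.

Put $\xi=3^{-k}$ and $\kappa=(1-\theta)/2$. Label $\lfloor(1-\xi)n\rfloor$ variables by points of the support of $\pi$, in proportions $\pi+o_n(1)$. If a variable has label $p$, give its positive literal the label $p$ and its negative literal the label $1-p$. The *type* of a clause on labelled variables is its vector of labels. Among the unlabelled variables, reserve $\lfloor\kappa\xi n\rfloor$.

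Let $\mathcal B$ be the event that both of the following hold:

- The first $m'=\lfloor(1-\xi)m\rfloor$ clauses use only labelled variables. Each type $\mathbf p$ occurs a prescribed number of times, obtained by rounding $m'\nu(\mathbf p)$.
- Every other clause begins with the positive literal of a reserved variable.

By Stirling's formula,
$$-\tfrac1n\ln P(\mathcal B)\le rK(\nu)-rk\ln(1-\xi)+r\xi\ln\frac2{\kappa\xi}+o_n(1)\le J+1+o(1).$$

Consider the assignments that make all reserved variables true and, for each label $p$, make a fraction $p$ of the variables with that label false, up to rounding. Their number is
$$\exp\big(n[(1-\xi)H+(1-\kappa)\xi\ln2+o_n(1)]\big).$$
Given $\mathcal B$ and the sequence of types, the first $m'$ clauses are independent and uniform within their types. Each of our assignments violates such a clause with probability $V+o_n(1)$, and $V<1$ on the support of $\nu$. It satisfies all the other clauses. Since $(1-\kappa)\ln2=\gamma+\kappa\ln2$, (8) gives
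$$\tfrac1n\ln E(Z\mid\mathcal B)\ge\gamma-4^{-k}+\kappa\xi\ln2-o_n(1).$$
So $E(Z\mid\mathcal B)\ge2\cdot2^{\theta n}$. As $Z\le2^n$, we have $P(Z\ge2^{\theta n}\mid\mathcal B)\ge2^{-n}$, and the lemma follows. ∎

**Definition 3** *States*

Let $\mu$ be a probability law on $\mathcal S$, and let $L_1,\dots,L_k$ be independent uniform literals. Put $V_\mu=\prod_j\mu(L_j\text{ is false})$. We call $\mu$ a *state* of $\phi$ if
$$\operatorname{Ent}(\mu)\ge\ln Z-n/T,\qquad E\big|\mu(L_1,\dots,L_k\text{ are all false})-V_\mu\big|\le n^{-1/3}.$$
Its profile is the law of $\mu(L_1\text{ is false})$. We attach to $\mu$ the quantities $H,q,J,t^*$ of its profile, and we call $\mu$ flat if its profile is flat.

Write $p_i$ for the probability under $\mu$ that variable $i$ is false. Primes refer to a second state $\mu'$, and
$$Q(\mu,\mu')=\frac1n\sum_i(2p_i-1)(2p_i'-1),\qquad d(\mu,\mu')=\frac1n\sum_i(p_i-p_i')^2.$$

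Put $\delta=1/(10T)$ and $\eta=\delta^2$.

**Lemma 5** *Let $Z\ge1$, and let $\mathcal A\subseteq\mathcal S^2$ have at least $e^{-2\eta n}Z^2$ elements. Then the uniform law on some nonempty $\mathcal A'\subseteq\mathcal A$ has two states $\mu,\mu'$ as its marginals, and the mean similarity degree on $\mathcal A'$ is $\frac12+\frac12Q(\mu,\mu')+o(1)$.*

**Proof.** Let $(\sigma,\sigma')$ be uniform on $\mathcal A$, and put $X_i=(\sigma_i,\sigma_i')$. Choose independent uniform indices $i_1,i_2,\dots$. Let $R_\ell$ record the first $\ell$ indices and the values of $X$ at them. Take $\ell$ uniform in $\{0,\dots,L-1\}$, where $L=\lfloor\delta n\rfloor$. Let $\mathcal A'$ consist of the pairs in $\mathcal A$ consistent with $R_\ell$. We bound the expectations of three nonnegative quantities, each computed for the uniform law on $\mathcal A'$.

First, $2\ln Z-\ln|\mathcal A'|$ has expectation at most $2\eta n+L\ln4\le2\delta n$.

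Second, the chain rule gives
$$I(\sigma;\sigma'\mid R_\ell)-I(\sigma;\sigma'\mid R_{\ell+1})\ge\frac1n\sum_iI(\sigma_i;\sigma_i'\mid R_\ell).$$
Also $I(\sigma;\sigma')\le2\ln Z-\ln|\mathcal A|\le2\eta n$. So on $\mathcal A'$, the quantity $\frac1n\sum_iI(\sigma_i;\sigma'_i)$ has expectation at most $2\eta n/L\le3\delta$.

Third, take $k$ fresh uniform indices. Consider the relative entropy of the joint law of the corresponding $X_i$ with respect to the product of their laws, averaged over the indices. The sequence $G_\ell=\frac1n\sum_i\operatorname{Ent}(X_i\mid R_\ell)$ is nonincreasing and lies in $[0,\ln4]$. For given $\ell$, our quantity has expectation
$$kG_\ell-\sum_{j=0}^{k-1}G_{\ell+j}\le k(G_\ell-G_{\ell+k}).$$
The average over $\ell$ is at most $k^2\ln4/L$.

By Markov's inequality, for some $\mathcal A'$ all three quantities are at most four times these bounds. Each marginal then has entropy at least $\ln|\mathcal A'|-\ln Z\ge\ln Z-8\delta n$. Pinsker's inequality and the third bound give the other condition of Definition 3. Pinsker's inequality and the second bound give the mean similarity degree, with error at most $\sqrt{6\delta}$. ∎

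For states $\mu,\mu'$ and real numbers $t,t'\in[0,T]$, define
$$\Gamma=t\Big(\frac{\ln Z}n-H\Big)+t'\Big(\frac{\ln Z}n-H'\Big)-r\ln E\big[(1-V_\mu)^t(1-V_{\mu'})^{t'}\big].$$
Here $V_\mu$ and $V_{\mu'}$ use the same literals, and $0^0=1$. For $t=t^*$ and $t'=0$ this becomes
$$\Gamma=J+t^*\big(n^{-1}\ln Z-\gamma\big).\tag{9}$$

**Lemma 6** *For every $y$, the probability that $\Gamma\ge y$ for some states of $\phi$ and some $t,t'$ is at most $e^{-n(y-5k)}$.*

**Proof.** Rounding $t,t'$ upwards lowers $\Gamma$ by at most $2$. Fix integers $t,t'\in[0,T]$, and let $\mathcal E$ be the set of formulas having two states with $\Gamma\ge y-2$. Assume that $\mathcal E$ is nonempty, and select such states for each of its members.

Draw $\phi$ uniformly from $\mathcal E$. Given $\phi$, let $X$ consist of $t$ samples from $\mu$ and $t'$ samples from $\mu'$, all independent. We estimate each term of the identity
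$$\operatorname{Ent}(\phi)+\operatorname{Ent}(X\mid\phi)=\operatorname{Ent}(X)+\operatorname{Ent}(\phi\mid X).$$
On the left,
$$\operatorname{Ent}(\phi)=m\ln M+\ln P(\mathcal E),\qquad \operatorname{Ent}(X\mid\phi)\ge(t+t')E\ln Z-2n.$$

Consider the $t$ values of variable $i$ in the samples from $\mu$. Given how many are false, their order is uniform and independent of $\phi$. Their mutual information with $\phi$ is therefore at most $\ln(T+1)$, and their entropy is at most $tEh(p_i)+\ln(T+1)$. Summing over the variables and the two states gives
$$\operatorname{Ent}(X)\le nE(tH+t'H')+2n\ln(T+1).$$

Finally, let $F(X)$ be the fraction of all clauses that every sample satisfies. Then $\operatorname{Ent}(\phi\mid X)\le m\ln M+mE\ln F(X)$. Independent literals repeat a variable with probability $o_n(1)$, so Definition 3 gives, uniformly in $\phi$,
$$E(F(X)\mid\phi)=E_{L_1,\dots,L_k}\big[(1-V_\mu)^t(1-V_{\mu'})^{t'}\big]+o_n(1).$$
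The main term is at least $2^{-2T-1}$, because $V_\mu+V_{\mu'}\le1/2$ with probability at least $1/2$. The error therefore remains $o_n(1)$ after taking logarithms.

Apply Jensen's inequality conditionally on $\phi$ and combine the estimates:
$$\tfrac1n\ln P(\mathcal E)\le-y+4+2\ln(T+1)+o_n(1).$$
There are $(T+1)^2$ choices of $t,t'$, and $2\ln(T+1)<4.2k$. The lemma follows. ∎

## 2 Existence theorem of the conditional $s_{mj}$ phase transition

In all three theorems, $0<\theta<1$ and $B\ge1$ are fixed, $k$ is sufficiently large, $r_\theta\le r\le B2^k$, and $n$ is sufficiently large given these parameters. We first estimate the probability of the event on which we shall condition.

**Theorem 1** *The upper tail of the number of solutions satisfies*
$$-\frac1n\ln P(Z\ge2^{\theta n})=\min\Big\{(1+o(1))\frac{r-r_\theta}{(1-\theta)k\ln2},\ \ 2^{\theta k+\sqrt{\theta(1-\theta)k\ln k}+o(\sqrt k)}\Big\}+O(k).$$

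**Proof.** If $Z\ge2^{\theta n}$, Lemma 5 with $\mathcal A=\mathcal S^2$ supplies a state, and (9) gives $\Gamma\ge J_*$. By Lemmas 4 and 6, the left side lies between $J_*-5k$ and $J_*+3$.

For $r-r_\theta\le2^{(1+\theta)k/2}$, apply Lemmas 1c) and 2. For larger $r$, both $J_0$ and the first term of the minimum exceed $J_1$, so Lemma 2 suffices. ∎

Following [1], call $s_{mj}$ a *major similarity degree* of the conditioned model if it maximizes $E(|A_s^{Sat}|\mid Z\ge2^{\theta n})$ over $s$. With $r_{cr}=r_\theta+Ne^{o(\sqrt k)}$ and $C_0$ as in Lemma 3, put
$$U(r)=\begin{cases}\{1/2\},&r\le r_{cr}-C_0k^2,\\ \{1/2,\ 1-\theta/2\},&|r-r_{cr}|<C_0k^2,\\ \{1-\theta/2\},&r\ge r_{cr}+C_0k^2.\end{cases}$$

**Theorem 2** *There is a sequence $\varepsilon_k\to0$ such that, conditionally on $Z\ge2^{\theta n}$, the following hold with probability at least $1-e^{-2n}$.*

*a) $Z\le2^{(\theta+2^{-\theta k})n}$.*

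*b) All but a fraction $e^{-\eta n}$ of the pairs of solutions have similarity degree within $\varepsilon_k$ of $U(r)$.*

*c) If $r\ge r_{cr}+C_0k^2$, at least $(1-\theta-\varepsilon_k)n$ variables each take a single value in at least a fraction $1-\varepsilon_k$ of the solutions. At least $(\theta-\varepsilon_k)n$ other variables are each true in a fraction of the solutions within $\varepsilon_k$ of $1/2$.*

*Moreover, every $s_{mj}$ is within $\varepsilon_k$ of $U(r)$.*

**Proof.** By Lemmas 4 and 6, with conditional probability at least $1-e^{-(k-3)n}$,
$$\Gamma<J_*+6k\quad\text{for all states and all }t,t'.\tag{10}$$
Fix a formula satisfying (10) and $Z\ge2^{\theta n}$. By (9), every state has $J<J_*+6k$, so Lemma 2 applies to every non-flat state. By Lemma 3, all states are flat if $r\le r_{cr}-C_0k^2$, and none is flat if $r\ge r_{cr}+C_0k^2$.

A state exists by Lemma 5. For this state, (9) and (10) give $n^{-1}\ln Z-\gamma\le6k/t^*$. Lemmas 1b) and 2b) give $t^*\ge Ne^{-o(\sqrt k)}$, which proves a).

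We next exclude two non-flat states that lie far apart, by showing that their costs would add. Precisely,
$$d(\mu,\mu')=o(1)\quad\text{for any two non-flat states.}\tag{11}$$
Let $t,t'$ be their values of $t^*$, so that $t,t'\le2^{\theta k+o(k)}$. Put $f=1-(1-V_\mu)^t$ and $f'=1-(1-V_{\mu'})^{t'}$. By (2), $E(1-f)$ and $E(1-f')$ are at least $1/2$. Hence
$$E[(1-f)(1-f')]\le E(1-f)\,E(1-f')\,\big(1+4E[ff']\big),$$
and so $\Gamma\ge J+J'-4rE[ff']$.

Now $f\le\min(1,tV_\mu)\le\sqrt{tV_\mu}$, and similarly for $f'$. We also have the elementary inequality
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-(p-p')^2/2.$$
Writing $d=d(\mu,\mu')$ and using the independence of the literals, we get
$$rE[ff']\le r\sqrt{tt'}\,2^{-k}(1-d/2)^k\le2^{\theta k+o(k)}e^{-kd/2}.$$
Since $J+J'\ge J_*+J_1$, (10) gives $J_1-6k\le2^{\theta k+o(k)}e^{-kd/2}$. But $J_1=2^{\theta k+o(k)}$. This proves (11).

To prove b), suppose that $|A_s^{Sat}|\ge e^{-2\eta n}Z^2$. Lemma 5 gives states with $s=\frac12+\frac12Q(\mu,\mu')+o(1)$.

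**Case 1** One of the states is flat. Then $|Q|\le\sqrt{qq'}\le1/k$, so $s=1/2+o(1)$.

**Case 2** Neither state is flat. By Lemma 2a) and (11), $Q=(q+q')/2-2d=1-\theta+o(1)$. So $s=1-\theta/2+o(1)$.

Only Case 1 occurs below the window, and only Case 2 occurs above it. Thus, for a suitable $\varepsilon_k\to0$, every $s$ farther than $\varepsilon_k$ from $U(r)$ has $|A_s^{Sat}|<e^{-2\eta n}Z^2$. Summing over at most $n+1$ values proves b).

For such an $s$, with expectations taken in the conditioned model,
$$E|A_s^{Sat}|\le e^{-2\eta n}EZ^2+4^ne^{-2n}<\frac{EZ^2}{n+1}.$$
The maximum over all $s$ is at least $EZ^2/(n+1)$. This proves the assertion about $s_{mj}$.

For c), fix a state $\mu$; in this range all states are non-flat. Let $\bar p_i$ be the fraction of all solutions in which variable $i$ is false, and put $\bar d=\frac1n\sum_i(\bar p_i-p_i)^2$. The function
$$w(\sigma)=\frac1n\sum_i(\bar p_i-p_i)\big(\mathbf 1\{\sigma_i\text{ is false}\}-p_i\big)$$
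is at most $1$ and has mean $\bar d$ on $\mathcal S$. If $\bar d\ge1/k$, the set $\mathcal S'$ of solutions with $w\ge\bar d/2$ has at least $Z/(2k)$ elements. Lemma 5, applied to $\mathcal S'\times\mathcal S$, then gives a state $\mu'$ supported on $\mathcal S'$. By the Cauchy–Schwarz inequality, $d(\mu,\mu')\ge\bar d/4$.

Hence $\bar d=o(1)$ by (11). Together with Lemma 2a), this proves c), after enlarging $\varepsilon_k$ if necessary. ∎

The last theorem concerns the original, unconditioned model. Let $\bar s(\phi)$ be the mean similarity degree of the pairs of solutions of $\phi$.

**Theorem 3** *Fix also $0<\beta<(1-\theta)/2$, and let $k$ be sufficiently large given $\theta,B,\beta$. Then*
$$-\frac1n\ln P\Big(Z\ge2^{\theta n}\ \text{ and }\ \bar s(\phi)\ge\tfrac12+\beta\Big)=2^{\theta k+\sqrt{\theta(1-\theta)k\ln k}+o(\sqrt k)}.$$

**Proof.** On this event, at least a fraction $\beta$ of the pairs have similarity degree at least $(1+\beta)/2$. So some $s\ge(1+\beta)/2$ has $|A_s^{Sat}|\ge\beta Z^2/(n+1)$. Lemma 5 gives two states with $Q\ge\beta-o(1)$, and these cannot be flat. By (9) and Lemma 6, the probability is at most $e^{-n(J_1-5k)}$, where $J_1=Ne^{o(\sqrt k)}$.

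For the reverse bound, put $\theta'=\theta+1/k$. Our estimates are uniform near $\theta$, and replacing $\theta$ by $\theta'$ changes $N$ by a bounded factor. Since $r-r_{\theta'}\ge\ln2/(k\lambda)$, the ratio $r$ lies above the window for $\theta'$. Theorem 1 gives
$$P(Z\ge2^{\theta'n})\ge\exp\big(-nNe^{o(\sqrt k)}\big).$$
Given this event, Theorem 2 shows that $\bar s(\phi)=1-\theta/2+o(1)\ge1/2+\beta$ with probability at least $1/2$. ∎

## 3 Conclusion

For large $k$, once the number of solutions is prescribed, the jump that Xu and Li found in an expectation has a counterpart in the solution sets of individual formulas. By choosing $\theta$, one can place it asymptotically at any fraction $1-\theta$ of $2^k\ln2$. The formulas on the two sides have almost the same exponential number of solutions, yet above the window about $(1-\theta)n$ variables are nearly frozen. Intermediate similarity degrees are negligible even inside the window. Theorem 3 gives the corresponding limit in the original model: for $r_\theta\le r\le B2^k$, formulas with $2^{\theta n}$ similar solutions are exponentially rare, at a rate that is itself exponential in $k$.

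The proofs require $k$ to be large in terms of $\theta$ and $B$, and they do not cover ratios much larger than $2^k$. They also leave open whether, for fixed $k$, the window of width $O(k^2)$ can be reduced to a single point.
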